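# A short proof of the asymptotic properties of the QMLE in multivariate asymmetric power GARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric power GARCH models with constant conditional correlations are usually estimated by Gaussian quasi-maximum likelihood, and the available proofs for this estimator are long. We give a short and self-contained proof of its strong consistency and asymptotic normality, with known or unknown powers and with no moment assumption on the observations. In logarithmic coordinates, the logarithm of the power-transformed volatility is a cumulant generating function, so one application of Jensen's inequality bounds its derivatives. Identifiability and the invertibility of the information matrix follow from a single lemma. Two identifiability conditions of the earlier statements are corrected.

*Key words:* constant conditional correlation, asymmetric power GARCH, quasi-maximum likelihood, identifiability.

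## 1. Introduction

The ARCH and GARCH models of Engle (1982) and Bollerslev (1986) express the conditional variance of a return through past squared returns. Ding et al. (1993) replaced the square by a free power and let the two signs act differently. Estimation of this power was studied by Pan et al. (2008) and Hamadeh and Zakoïan (2011). For vector series, the constant conditional correlation (CCC) model of Bollerslev (1990) was extended by Jeantheau (1998) and by Francq and Zakoïan (2012). Boubacar Maïnassara, Kadmiri and Saussereau (2018), BKS in the sequel, gave each component its own power. Their main result is the strong consistency and asymptotic normality of the quasi-maximum likelihood estimator (QMLE) of all the parameters, powers included.

Their proof follows the scheme of Berkes et al. (2003) and Francq and Zakoïan (2004, 2012). It bounds the derivatives of the volatility up to order three, block of parameters by block of parameters. Further arguments treat ratios of volatilities, logarithms of small returns, identifiability, the information matrix and the derivatives of the initialization error. Straumann and Mikosch (2006) organize such proofs around stochastic recurrence equations, but their moment conditions must still be checked for each model. Robinson and Zaffaroni (2006) dominate the derivatives of ARCH(∞) weights by powers of the weights. This is the closest precedent we know for our derivative bound.

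The purpose of this paper is to replace most of that work by three observations.

1. After a logarithmic change of parameters, the power-transformed volatility is a positive sum of exponentials. A bound on its size therefore bounds its logarithmic derivatives. The recursion is never differentiated to obtain an estimate, and the powers need no special treatment.
2. The response of the log-volatility to one shock solves a differential equation which is linear in the powers. This lets us prove identifiability and the invertibility of the information matrix together.
3. The total initialization error converges uniformly to a continuous function. It cancels when two nearby parameters are compared, so its derivatives are not needed.

The change of parameters is the one used in geometric programming (Duffin et al., 1967). Differentiating with respect to one shock in order to identify the power is an idea of Hamadeh and Zakoïan (2011), also used by BKS. We also use, and prove, the fractional moment bound of Berkes et al. (2003), the polynomial argument of Hannan (1969), the compactness argument of Wald (1949), and the completion of the square in van der Vaart (1998, Theorem 5.23).

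The asymptotic normality with unknown powers (Theorem 5 of BKS) is obtained under their assumptions, with nothing added. Their three other asymptotic statements need corrections. Theorem 4 of BKS must exclude a degenerate case, which can occur only when some true coefficients vanish (Remark 3). Theorems 2 and 3 of BKS, on known powers, need a joint version of their marginal non-degeneracy condition (Remark 2). We give a counterexample in each case and prove the corrected statements.

Section 2 presents the model. Sections 3 and 4 state the results for known and unknown powers, and Section 5 concludes. The proofs are in Appendix A.

## 2. Model and strict stationarity condition

### 2.1. Model presentation

Let $m,q\ge1$ and $p\ge0$. Write $y^\pm=\max(\pm y,0)$ and, for $\tau\in(0,\infty)^m$,
$$
x_t(\tau)=\big((\varepsilon_{1,t}^+)^{\tau_1},\dots,(\varepsilon_{m,t}^+)^{\tau_m},(\varepsilon_{1,t}^-)^{\tau_1},\dots,(\varepsilon_{m,t}^-)^{\tau_m}\big)'.
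$$
With $x_t=x_t(\delta_0)$, the CCC-APGARCH$(p,q)$ model is
$$
\begin{aligned}
&\varepsilon_t=D_t\tilde\eta_t,\qquad \tilde\eta_t=R_0^{1/2}\eta_t,\qquad D_t=\operatorname{diag}\big(v_{i,t}^{1/\delta_{0,i}}\big),\\
&v_t=\omega_0+\sum_{k=1}^qA_{0k}x_{t-k}+\sum_{k=1}^pB_{0k}v_{t-k}.
\end{aligned}\tag{2.1}
$$
The vectors $\omega_0,\delta_0$ have strictly positive entries, the matrices $A_{0k}=(A_{0k}^+\ A_{0k}^-)$ and $B_{0k}$ have nonnegative entries, and $R_0$ is a correlation matrix. Our $v_t$ is the vector $\underline h_t^{\underline\delta_0/2}$ of BKS. We put $\mathcal F_t=\sigma(\eta_u,\ u\le t)$ and assume:

**A0:** $(\eta_t)$ is iid with mean zero and covariance matrix $I_m$.

A generic parameter $\nu$ lists the entries of $\omega$, $A_k$, $B_k$, $\tau$ and the subdiagonal entries of $R$. It ranges over a set $\Delta$ on which the same sign constraints hold. The true value is $\nu_0$, at which $\tau=\delta_0$.

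### 2.2. Strict stationarity condition

We have $x_t=\Upsilon_tv_t$, where $\Upsilon_t$ stacks the two matrices $\operatorname{diag}((\tilde\eta_{i,t}^\pm)^{\delta_{0,i}})$. Substituting this in (2.1) gives
$$
Y_t=b_t+C_tY_{t-1},\qquad Y_t=(x_t',\dots,x_{t-q+1}',v_t',\dots,v_{t-p+1}')',\tag{2.2}
$$
where $b_t$ and $C_t$ are affine functions of $\Upsilon_t$. The stationarity condition is
$$
\gamma:=\inf_{k\ge1}k^{-1}\,\mathbb E\log\|C_k\cdots C_1\|<0.
$$
Throughout, $(\varepsilon_t,v_t)$ is a strictly stationary solution of (2.1).

### 2.3. Identifiability condition

Let $\mathcal A(z)=\sum_kA_kz^k$, $\mathcal B(z)=I_m-\sum_kB_kz^k$ and $\mathcal P=(\mathcal A\ \ \mathcal B)$. Define the power series
$$
\mathcal B(z)^{-1}=\sum_{k\ge0}\Psi_kz^k,\qquad \mathcal Q(z)=\mathcal B(z)^{-1}\mathcal A(z)=\sum_{k\ge1}Q_kz^k,\qquad Q_k=(Q_k^+\ Q_k^-).
$$
A subscript $0$ on $\mathcal A,\mathcal B,\mathcal P,\mathcal Q,Q_k$ denotes the value at $\nu_0$. We keep the numbering of the assumptions of BKS.

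**A4:** $\mathcal A_0$ and $\mathcal B_0$ are left-coprime, that is, each square polynomial left factor of $\mathcal P_0$ has a nonzero constant determinant. There are integers $r_1,\dots,r_{3m}\ge0$ such that column $j$ of $\mathcal P$ has degree at most $r_j$ for all $\nu\in\Delta$. The matrix $M$, whose column $j$ is the coefficient of $z^{r_j}$ in column $j$ of $\mathcal P_0$, has rank $m$.

This holds automatically when $p=0$. It covers Assumption A4 of BKS, with the degree constraints of their Proposition 1. It also covers their Assumption A4′, which is the case $M=(A_{0q}\ B_{0p})$. The two coincide when $\nu_0$ is an interior point.

**Proposition 1.** *Assume A4, and let $U(z)$ be a matrix of formal power series. If column $j$ of $U\mathcal P_0$ is a polynomial of degree at most $r_j$ for each $j$, then $U$ is constant.*

*Proof.* The columns of $\mathcal P_0$ generate a submodule of $\mathbb R[z]^m$, which is free of rank $m$. A basis of it forms a square left factor of $\mathcal P_0$, and this factor has a polynomial inverse by A4. Hence $\mathcal P_0\mathcal E=I_m$ for some polynomial matrix $\mathcal E$, and $U=(U\mathcal P_0)\mathcal E$ is a polynomial. Suppose its leading term is $U_kz^k$ with $k\ge1$. The coefficients of $z^{k+r_j}$ in the columns of $U\mathcal P_0$ give $U_kM=0$, so $U_k=0$, a contradiction. ∎

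## 3. Estimation when the power is known

Here $\tau$ is fixed at $\delta_0$ and removed from the coordinates of $\nu$. We keep the symbols $\nu$ and $\Delta$, so that one proof serves both cases.

### 3.1. QML estimation

For $t\ge1$, let $\tilde v_t(\nu)$ solve
$$
\mathcal B(L)v_t(\nu)=\omega+\mathcal A(L)x_t(\tau),\tag{3.1}
$$
where $L$ is the lag operator. The recursion starts from fixed presample returns and nonnegative presample variances $\tilde h_{i,t}$, with $\tilde v_{i,t}=\tilde h_{i,t}^{\tau_i/2}$ for $t\le0$. Its stationary solution is
$$
v_t(\nu)=\sum_{k\ge0}\Psi_k\omega+\sum_{k\ge1}Q_kx_{t-k}(\tau).\tag{3.2}
$$
Set
$$
D_t(\nu)=\operatorname{diag}\big(v_{i,t}(\nu)^{1/\tau_i}\big),\qquad H_t(\nu)=D_t(\nu)RD_t(\nu),
$$
$$
l_t(\nu)=\varepsilon_t'H_t(\nu)^{-1}\varepsilon_t+\log\det H_t(\nu),\qquad \mathcal L_n=\frac1n\sum_{t=1}^nl_t.
$$
Define $\tilde l_t$ and $\tilde{\mathcal L}_n$ in the same way from $\tilde v_t$. A QMLE $\hat\nu_n$ is a measurable minimizer of $\tilde{\mathcal L}_n$ on $\Delta$.

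### 3.2. Asymptotic properties

For consistency we use the following assumptions.

**A1:** $\Delta$ is compact and contains $\nu_0$.

**A2:** $\gamma<0$, and $\det\mathcal B(z)\ne0$ for $|z|\le1$ and $\nu\in\Delta$.

**A3\*:** If $a\in\mathbb R^{2m}$ and $a'x_t$ is a.s. equal to an $\mathcal F_{t-1}$-measurable variable, then $a=0$.

**A5:** $R$ is positive definite for all $\nu\in\Delta$.

**Theorem 1** (Strong consistency). *Under A0, A1, A2, A3\*, A4 and A5, $\hat\nu_n\to\nu_0$ almost surely.*

For asymptotic normality we add two assumptions.

**A6:** $\nu_0$ is an interior point of $\Delta$.

**A7:** $\mathbb E\|\eta_t\|^4<\infty$.

**Theorem 2** (Asymptotic normality). *Under the assumptions of Theorem 1, A6 and A7, the matrices*
$$
I=\mathbb E\big[\nabla l_t(\nu_0)\nabla l_t(\nu_0)'\big],\qquad J=\mathbb E\big[\nabla^2l_t(\nu_0)\big]
$$
*exist, $J$ is positive definite, and*
$$
\sqrt n(\hat\nu_n-\nu_0)\xrightarrow{\ \mathcal L\ }\mathcal N(0,J^{-1}IJ^{-1}).\tag{3.3}
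$$

**Remark 1.** Condition A3\* holds if the constant $1$ and the $2m$ variables $(\tilde\eta_{i,t}^\pm)^{\delta_{0,i}}$ are linearly independent. Indeed, given $\mathcal F_{t-1}$, the variable $a'x_t$ is a combination of them with coefficients $a_i^\pm v_{i,t}$, and $v_{i,t}>0$.

Assumption A3 of BKS requires only that each $\tilde\eta_{i,t}$ take both signs and not be concentrated on two points. This gives the linear independence of $1$, $(\tilde\eta_{i,t}^+)^{\delta_{0,i}}$ and $(\tilde\eta_{i,t}^-)^{\delta_{0,i}}$ for each $i$ separately. So A3 implies A3\* if $m=1$, or if the components of $\tilde\eta_t$ are independent.

**Remark 2.** In general A3 is not enough. Take $m=2$, $p=0$, $q=1$, $\delta_0=(2,2)'$, $\omega_0=(1,1)'$, $R_0=I_2$, and all entries of $A_{01}$ equal to $1/4$. Let $\eta_t=(\zeta_t,s_t\zeta_t)'$, where $\zeta_t$ is standard normal and $s_t$ is an independent fair sign. The column sums of $C_t$ equal $\zeta_t^2/2$, so $\gamma<0$. Assumptions A0–A7 of BKS hold on a small closed ball $\Delta$ around $\nu_0$.

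Here $v_{1,t}=v_{2,t}$, so $(1,-1,1,-1)x_t=0$. Adding a multiple of $(1,-1,1,-1)$ to a row of $A_1$ changes neither $l_t$ nor, with zero initial values, $\tilde l_t$. Thus $J$ is singular, and a QMLE can always be chosen on the boundary of $\Delta$.

For $p\ge1$, A3\* is in fact necessary in Theorem 2. Suppose $a'\Upsilon_tv_t$ is $\mathcal F_{t-1}$-measurable with $a\ne0$. Fixing a typical value of $\eta_t$ gives $a'x_t=b'v_t$ a.s. for a constant vector $b$. For small $\lambda$, adding $\lambda a'$ to a row of $A_{01}$ and $-\lambda b'$ to the same row of $B_{01}$ leaves $v_t$ unchanged. So $J$ is not positive definite.

## 4. Estimation when the power is unknown

### 4.1. QML estimation

The vector $\tau$ is now part of $\nu$, and $\hat\nu_n$ minimizes the same criterion. We assume:

**A8:** $\eta_t$ has a positive density near the origin.

**A9:** For each $i$, some matrix $Q_{0k}^+$ or $Q_{0k}^-$ has a nonzero entry in row $i$ or in column $i$.

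Condition A8 implies A3\*. Indeed, by continuity, a linear relation between the variables of Remark 1 would hold on a whole neighbourhood of the origin. Restricting it to the half-axes shows that it is trivial.

### 4.2. Asymptotic properties

**Theorem 3** (Strong consistency). *Under A0, A1, A2, A4, A5, A8 and A9, $\hat\nu_n\to\nu_0$ almost surely.*

**Theorem 4** (Asymptotic normality). *Under A0, A1, A2 and A4–A8, $\hat\nu_n\to\nu_0$ almost surely, the matrices $I$ and $J$ exist, $J$ is positive definite, and (3.3) holds.*

**Remark 3.** Condition A9 is not stated by BKS. Since $Q_{01}=A_{01}$, it holds whenever the true coefficients are strictly positive, and in particular under A6.

It also follows from their A4′ when $p\ge1$. Suppose row $i$ of $\mathcal Q_0$ vanishes, and let $e_i$ be the $i$-th basis vector. Then $U=e_i'\mathcal B_0^{-1}$ satisfies $U\mathcal P_0=(0\ \ e_i')$, so $U=e_i'$ by Proposition 1. Row $i$ of $(A_{0q}\ B_{0p})$ then vanishes, contrary to A4′.

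In the remaining cases A9 cannot be dropped. If it fails at $i$, then $v_{i,t}$ is constant and $\varepsilon_{i,t}$ enters no volatility, so a small change of $\tau_i$ can be offset by a change of $\omega$. For instance, take $m=q=1$, $p=0$, Gaussian innovations and $\Delta=\{\omega=1,\ A_1=0,\ 1\le\tau\le2\}$. Then A0–A5 and A8 hold, but the criterion is constant on $\Delta$.

## 5. Conclusion

The asymptotic theory of the QMLE in this model rests on a fractional moment of the returns, the positivity of the expansion (3.2), and one identification lemma. Known and unknown powers are covered together. The first step of that lemma is the only separate argument that the powers require.

## Appendix A. Proofs of the main results

We use two limit theorems for stationary ergodic sequences $(\xi_t)$.

- If $\xi_t$ is integrable or bounded below, then $n^{-1}\sum_{t\le n}\xi_t\to\mathbb E\xi_1$ almost surely (the ergodic theorem).
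- If $(\xi_t)$ is a square integrable vector martingale difference, then $n^{-1/2}\sum_{t\le n}\xi_t$ converges in law to $\mathcal N(0,\mathbb E\xi_1\xi_1')$ (Billingsley, 1961, with the Cramér–Wold device).

The letter $K$ denotes nonrandom positive constants.

### A.1. Preliminaries

Put $g_{i,t}(\nu)=\tau_i^{-1}\log v_{i,t}(\nu)$ and $u_{i,t}(\nu)=\varepsilon_{i,t}e^{-g_{i,t}(\nu)}$, so that
$$
l_t=u_t'R^{-1}u_t+\log\det R+2\sum_{i=1}^mg_{i,t}.\tag{A.1}
$$
All derivative bounds will be expressed through the $\mathcal F_{t-1}$-measurable variable
$$
W_t=1+\max_i\,\sup_{\nu\in\Delta}|\log v_{i,t}(\nu)|.
$$

**Lemma 1.** *Assume A0, A1, A2 and A5. For some $s>0$ the following hold.*

*(i) $\varepsilon_t$ is a fixed measurable function of $(\eta_t,\eta_{t-1},\dots)$, so the process is ergodic, and $\mathbb E\|\varepsilon_t\|^s<\infty$.*

*(ii) The series (3.2) converges uniformly on $\Delta$ a.s. and is the only stationary solution of (3.1). In particular $v_t(\nu_0)=v_t$. Moreover $v_{i,t}(\nu)\ge K^{-1}$ and $\mathbb Ee^{sW_t}<\infty$.*

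*(iii) Almost surely, $G_n=n(\tilde{\mathcal L}_n-\mathcal L_n)$ converges uniformly on $\Delta$ to a continuous function.*

*Proof.* We use repeatedly that $(\sum a_k)^s\le\sum a_k^s$ for $a_k\ge0$ and $0<s\le1$.

(i) Choose $k$ such that $X=\|C_k\cdots C_1\|$ satisfies $\mathbb E\log X<0$. By A0, the variables $\|b_t\|$, $\|C_t\|$ and $X$ have a moment of some positive order. Since $(X^s-1)/s$ decreases to $\log X$ as $s\downarrow0$, we have $\mathbb EX^s<1$ for small $s$. By independence, $\mathbb E\|C_t\cdots C_{t-j+1}\|^s$ decays geometrically in $j$.

When (2.2) is iterated, the remainder $C_t\cdots C_{t-j+1}Y_{t-j}$ therefore tends to zero in probability. Thus $Y_t=\sum_{j\ge0}C_t\cdots C_{t-j+1}b_{t-j}$ and $\mathbb E\|Y_t\|^s<\infty$. This gives (i) after decreasing $s$.

(ii) By A2 and compactness, there is $\varrho\in(0,1)$ such that $\mathcal B(z)^{-1}$ is bounded for $|z|\le1/\varrho$ and $\nu\in\Delta$. Cauchy's estimate gives $\|\Psi_k\|+\|Q_k\|\le K\varrho^k$.

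The expansion $\mathcal B^{-1}=\sum_{j\ge0}(\sum_kB_kz^k)^j$ shows that $\Psi_0=I_m$. It also shows that the entries of $\Psi_k$ and $Q_k$ are polynomials with nonnegative coefficients in the entries of the $A_j$ and $B_j$. If $T$ bounds all the powers on $\Delta$, then
$$
K^{-1}\le\omega_i\le v_{i,t}(\nu)\le K\sum_{k\ge1}\varrho^k(1+\|\varepsilon_{t-k}\|)^T.
$$
By (i), the last series has a moment of some positive order. This gives the uniform convergence and the exponential moment of $W_t$.

The series (3.2) solves (3.1). Furthermore, if $\mathcal B(L)w_t=0$ for $t>t_0$, the bound on $\Psi_k$ gives
$$
\|w_t\|\le K\varrho^{t-t_0}\sum_{0\le j<p}\|w_{t_0-j}\|,\qquad t>t_0.\tag{A.2}
$$
Uniqueness follows by applying this to the difference of two stationary solutions and letting $t_0\to-\infty$.

(iii) Applying (A.2) to $w_t=\tilde v_t(\nu)-v_t(\nu)$ with $t_0=q$ gives $\sup_\Delta\|w_t\|=O(\varrho^t)$ a.s. The entries of both vectors lie in $[K^{-1},\infty)$. On this interval $v\mapsto v^{-1/\tau_i}$ is bounded and Lipschitz, and $v\mapsto\tau_i^{-1}\log v$ is Lipschitz, uniformly on $\Delta$. Since $R^{-1}$ is bounded on $\Delta$, (A.1) yields
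$$
\sup_\Delta|\tilde l_t-l_t|=O\big(\varrho^t(1+\|\varepsilon_t\|^2)\big)\quad\text{a.s.}
$$
This is a.s. summable by (i), and each $\tilde l_t-l_t$ is continuous. ∎

### A.2. Derivatives of the log-likelihood

**Lemma 2.** *Let $f(\phi)=\sum_a\mu_ae^{S_a'\phi}$ be a countable sum with $\mu_a\ge0$ and $S_a\in\mathbb R^d$. Suppose that $|\log f|\le W$ on an open ball of radius $2r$, where $W\ge1$. On the concentric open ball of radius $r$, the function $f$ is smooth and*
$$
|\partial_i\log f|\le3W/r,\qquad|\partial_i\partial_j\log f|\le(3W/r)^2.
$$

*Proof.* Fix $\phi$ in the smaller ball. Choose the index $a$ with probability $\mu_ae^{S_a'\phi}/f(\phi)$, and put $\xi=S_a$. The moment generating function of $\xi$ is $h\mapsto f(\phi+h)/f(\phi)$, which is at most $e^{2W}$ for $\|h\|\le r$. Hence $f$ is smooth near $\phi$, and the gradient and Hessian of $\log f$ at $\phi$ are the mean and covariance matrix of $\xi$.

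The function $y\mapsto\cosh\sqrt y=\sum_ky^k/(2k)!$ is convex on $[0,\infty)$. By Jensen's inequality,
$$
\cosh\Big(r\sqrt{\mathbb E\xi_i^2}\Big)\le\mathbb E\cosh(r\xi_i)\le e^{2W}.
$$
Thus $r\sqrt{\mathbb E\xi_i^2}\le2W+\log2\le3W$. Both bounds follow from the Cauchy–Schwarz inequality. ∎

Now assume A6 and A7. The entries of $\omega,A_k,B_k$ are then strictly positive near $\nu_0$. Let $\phi$ consist of their logarithms, together with $\tau$ if it is unknown.

By the proof of Lemma 1(ii), $v_{i,t}(\nu)$ is a nonnegative combination of monomials in these entries. Each monomial is multiplied by $1$ or by a factor $e^{\tau_j\log|\varepsilon_{j,t-k}|}$ with $\varepsilon_{j,t-k}\ne0$. So $v_{i,t}$, as a function of $\phi$, satisfies the hypotheses of Lemma 2 with $W=W_t$ and a nonrandom $r$. Since $\phi$ and $1/\tau_i$ are smooth nonrandom functions of $\nu$, there is a nonrandom ball $V$ centred at $\nu_0$ on which $g_{i,t}$ is smooth and
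$$
\|\nabla g_{i,t}\|\le KW_t,\qquad\|\nabla^2g_{i,t}\|\le KW_t^2.
$$

We have $u_{i,t}(\nu_0)=\tilde\eta_{i,t}$, so the first bound gives $|u_{i,t}(\nu)|\le|\tilde\eta_{i,t}|e^{KW_t\|\nu-\nu_0\|}$. Since $\nabla u_{i,t}=-u_{i,t}\nabla g_{i,t}$, formula (A.1) gives on $V$, for $k=1,2$,
$$
\|\nabla^kl_t(\nu)\|\le K(1+\|u_t(\nu)\|^2)\,W_t^k\le K(1+\|\eta_t\|^2)\,W_t^k\,e^{KW_t\|\nu-\nu_0\|}.
$$
The variable $W_t$ is independent of $\eta_t$ and has an exponential moment. After shrinking $V$, we obtain
$$
\mathbb E\|\nabla l_t(\nu_0)\|^2<\infty,\qquad\mathbb E\sup_V\|\nabla^2l_t\|<\infty.\tag{A.3}
$$

### A.3. Identifiability

Let $\mathrm d$ denote either of the following operations on functions of $\nu$.

- (a) $\mathrm df=f(\nu_1)-f(\nu_0)$, for a fixed $\nu_1\in\Delta$.
- (b) $\mathrm df=c'\nabla f(\nu_0)$, for a fixed vector $c$, in the setting of Subsection A.2. In this case put $\nu_1=\nu_0$.

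Both act entrywise on matrices, are linear, and satisfy
$$
\mathrm d(fh)=(\mathrm df)\,h(\nu_0)+f(\nu_1)\,\mathrm dh.
$$
Moreover, if $\mathrm d$ annihilates finitely many quantities, it annihilates every smooth function of them.

**Lemma 3.** *Under the assumptions of Theorem 1 or Theorem 3, if $\mathrm dH_t=0$ a.s., then $\mathrm d\nu=0$. That is, $\nu_1=\nu_0$ in case (a) and $c=0$ in case (b).*

*Proof.* By stationarity the hypothesis holds for all $t$. Both $R$ and $g_{i,t}=\frac12\log H_t(i,i)$ are smooth functions of $H_t$, so $\mathrm dR=0$ and $\mathrm dg_{i,t}=0$. For $k\ge1$, split (3.2) as
$$
v_{k+1}(\nu)=\kappa(\nu)+Q_kx_1(\tau)+\dots+Q_1x_k(\tau).\tag{A.4}
$$
The vector $\kappa$ is $\mathcal F_0$-measurable and has positive entries. In case (b) it is smooth near $\nu_0$, because the other terms are.

*Step 1: the powers.* There is nothing to prove if they are known. Otherwise, suppose that $Q_{0k}^+(i,j)>0$, and condition on $\mathcal F_0$.

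By (A.4), $\mathrm dg_{i,k+1}$ is a continuous function of $(\varepsilon_1,\dots,\varepsilon_k)$. In case (b) this uses $y^\delta\log y\to0$ as $y\downarrow0$, for $\delta>0$. By (2.1), it is therefore a continuous function of $(\eta_1,\dots,\eta_k)$. It vanishes almost surely, so by A8 it vanishes on a neighbourhood of the origin.

Take $\eta_2=\dots=\eta_k=0$, so that $\varepsilon_2=\dots=\varepsilon_k=0$. For all sufficiently negative $y$, we can choose $\eta_1$ in this neighbourhood so that $\varepsilon_1=\exp(y)\,e_j$. Hence, on a half-line of values of $y$, the operation $\mathrm d$ annihilates
$$
F(y,\nu)=\frac1{\tau_i}\log\big(\kappa_i(\nu)+Q_k^+(i,j)\,e^{\tau_jy}\big),
$$
and so also its derivatives $F_y$ and $F_{yy}$. For every $\nu$, direct differentiation gives
$$
F_{yy}=\tau_jF_y-\tau_iF_y^2.
$$
Applying $\mathrm d$ yields
$$
0=(\mathrm d\tau_j)\,F_y(y,\nu_0)-(\mathrm d\tau_i)\,F_y(y,\nu_0)^2.
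$$
The function $F_y(\cdot,\nu_0)$ is positive and strictly increasing, so $\mathrm d\tau_i=\mathrm d\tau_j=0$. A negative shock gives the same conclusion when $Q_{0k}^-(i,j)>0$. By A9, $\mathrm d\tau=0$.

*Step 2: the matrices $Q_k$.* We now have $\mathrm dx_t(\tau)=0$. Also $\mathrm dv_t=0$, since $v_{i,t}=e^{\tau_ig_{i,t}}$. If $k$ were the first index with $\mathrm dQ_k\ne0$, then (A.4) would give $(\mathrm dQ_k)x_1=-\mathrm d\kappa$. The right side is $\mathcal F_0$-measurable, which contradicts A3\*. Hence $\mathrm d\mathcal Q=0$.

*Step 3: the coefficients.* From $\mathcal A=\mathcal B\mathcal Q$ we get $\mathrm d\mathcal A=(\mathrm d\mathcal B)\mathcal Q_0$. Thus $U=(\mathrm d\mathcal B)\mathcal B_0^{-1}$ satisfies $U\mathcal P_0=\mathrm d\mathcal P$. By Proposition 1, $U=U(0)=0$, so $\mathrm d\mathcal P=0$. Finally, (3.1) gives $\mathrm d\omega=0$. ∎

### A.4. Proof of Theorems 1 and 3

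Let $\Sigma_t=D_tR_0^{1/2}$ and $\Gamma_t(\nu)=\Sigma_t^{-1}H_t(\nu)(\Sigma_t^{-1})'$. This matrix is positive definite and $\mathcal F_{t-1}$-measurable, and $\Gamma_t(\nu_0)=I_m$. We have
$$
l_t(\nu)=\eta_t'\Gamma_t(\nu)^{-1}\eta_t+\log\det\Gamma_t(\nu)+\log\det H_t(\nu_0).\tag{A.5}
$$
By (A.1) and Lemma 1, $l_t\ge-K$ on $\Delta$, and $l_t(\nu_0)\le\|\eta_t\|^2+KW_t$ is integrable. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\Gamma_t(\nu)$. Conditioning on $\mathcal F_{t-1}$ gives
$$
\mathbb El_t(\nu)-\mathbb El_t(\nu_0)=\mathbb E\sum_{i=1}^m\big(\lambda_i^{-1}-1+\log\lambda_i\big)\in[0,\infty].
$$
This vanishes only if $\Gamma_t(\nu)=I_m$ a.s. By case (a) of Lemma 3, that forces $\nu=\nu_0$.

By continuity and monotone convergence, each $\nu\ne\nu_0$ therefore has a neighbourhood $N$ in $\Delta$ with $\mathbb E\inf_Nl_t>\mathbb El_t(\nu_0)$. The ergodic theorem and Lemma 1(iii) give, almost surely,
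$$
\liminf_n\,\inf_N\tilde{\mathcal L}_n\ \ge\ \mathbb E\inf_Nl_t\ >\ \mathbb El_t(\nu_0)=\lim_n\tilde{\mathcal L}_n(\nu_0).
$$
So $\hat\nu_n\notin N$ for large $n$. For each $r>0$, finitely many such neighbourhoods cover $\{\nu\in\Delta:\|\nu-\nu_0\|\ge r\}$. Hence $\hat\nu_n\to\nu_0$ a.s. ∎

### A.5. Proof of Theorems 2 and 4

Since A6 implies A9, the estimator is strongly consistent in both cases.

#### A.5.1. The score and the matrix $J$

The matrices $I$ and $J$ exist by (A.3). Let dots denote derivatives at $\nu_0$ in a direction $c$. From (A.5) and $\Gamma_t(\nu_0)=I_m$,
$$
\dot l_t=\operatorname{Tr}\{(I_m-\eta_t\eta_t')\dot\Gamma_t\},\qquad
\ddot l_t=\operatorname{Tr}\{(I_m-\eta_t\eta_t')\ddot\Gamma_t\}+2\eta_t'\dot\Gamma_t^2\eta_t-\operatorname{Tr}\dot\Gamma_t^2.
$$
The first identity shows that $\nabla l_t(\nu_0)$ is a martingale difference. Hence
$$
Z_n:=\sqrt n\,\nabla\mathcal L_n(\nu_0)\xrightarrow{\ \mathcal L\ }\mathcal N(0,I).
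$$
The second gives $c'Jc=\mathbb E\operatorname{Tr}\dot\Gamma_t^2$. As $\dot\Gamma_t$ is symmetric, this is positive unless $\dot H_t=0$ a.s. By case (b) of Lemma 3, $J$ is positive definite.

#### A.5.2. Asymptotic normality

For small $r>0$, the ergodic theorem gives, almost surely,
$$
\limsup_n\sup_{\|\nu-\nu_0\|\le r}\|\nabla^2\mathcal L_n(\nu)-J\|\le\mathbb E\sup_{\|\nu-\nu_0\|\le r}\|\nabla^2l_t(\nu)-\nabla^2l_t(\nu_0)\|.
$$
The right side tends to zero with $r$, by (A.3) and dominated convergence. Also, by Lemma 1(iii), $G_n(\nu_n)-G_n(\nu_0)\to0$ whenever $\nu_n\to\nu_0$. Taylor's formula for $\mathcal L_n$ now shows that, on one event of probability one, every sequence $a_n=o(\sqrt n)$ satisfies
$$
n\big\{\tilde{\mathcal L}_n(\nu_0+a_n/\sqrt n)-\tilde{\mathcal L}_n(\nu_0)\big\}=a_n'Z_n+\tfrac12a_n'Ja_n+o(1+\|a_n\|^2).
$$

Apply this to $\hat a_n=\sqrt n(\hat\nu_n-\nu_0)$ and to $a_n^*=-J^{-1}Z_n$. Both are $o(\sqrt n)$ a.s., by consistency and the ergodic theorem. By A6, $\nu_0+a_n^*/\sqrt n\in\Delta$ for large $n$. Since $\hat\nu_n$ minimizes $\tilde{\mathcal L}_n$, subtracting the two expansions gives
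$$
\tfrac12(\hat a_n-a_n^*)'J(\hat a_n-a_n^*)\le o\big(1+\|a_n^*\|^2+\|\hat a_n-a_n^*\|^2\big).
$$
Hence $\|\hat a_n-a_n^*\|=o(1+\|a_n^*\|)$ a.s. As $a_n^*$ is bounded in probability,
$$
\sqrt n(\hat\nu_n-\nu_0)=-J^{-1}Z_n+o_{\mathbb P}(1),
$$
which proves (3.3). ∎
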